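\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\x}{{\bf x}}
\newcommand{\y}{{\bf y}}
\newcommand{\z}{{\bf z}}
\newcommand{\vv}{{\bf v}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{{\bf E}}
\newcommand{\ex}{{\rm e}}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\nnz}{nnz}
\DeclareMathOperator{\polylog}{polylog}
\DeclareMathOperator{\Err}{Err}

\begin{document}
\title{Fast and Space-efficient Feature Maps with\\ Exponential Concentration for Product Kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Random Fourier features (RFFs) map vectors of dimension $d$ to vectors of dimension $D$ whose inner products approximate a kernel. For product kernels such as the Laplacian kernel $\exp(-\|\x-\y\|_1)$, Tabei, Yamanishi and Pagh stored the map in $O(d)$ words and bounded the probability of an error $\varepsilon$ by $2/(\varepsilon^2D)$. Their map takes $O(dD)$ time to apply. RFFs with near-linear time and exponential concentration were obtained recently, but only for radial kernels. We present {\em layered feature maps (LFMs)}, which have failure probability at most $3\exp(-\varepsilon^2D/4)+\delta$, are stored in $\polylog(dD/\delta)$ words, and are applied in time $d+D$ up to polylogarithmic factors. The exponent equals the one in Hoeffding's bound for independent frequencies. LFMs cover product kernels with a piecewise smooth spectral quantile function, including the Laplacian, Gaussian, Cauchy, product Mat\'ern and $\ell_a$-exponential kernels. We also show that a quantile function given as an unrestricted black box must be evaluated $\Omega(d\varepsilon^{-2}\log(1/\delta))$ times.
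\end{abstract}

\section{Introduction}
Strings, documents and molecules are commonly represented by count vectors with millions of coordinates. Such vectors are naturally compared in the $L_1$ distance. For instance, edit sensitive parsing (ESP)~\cite{CM} turns edit distance with moves into $L_1$ distance, up to a polylogarithmic factor. Learning from these data therefore leads to the Laplacian kernel in very high dimension.

{\em Random Fourier features (RFFs)}~\cite{RR} allow a linear learner to stand in for a kernel method. They multiply the input by a random matrix with $D/2$ rows and $d$ columns, and output the sines and cosines of the result. Both storing this matrix and multiplying by it cost $\Theta(dD)$.

Tabei, Yamanishi and Pagh~\cite{TYP} addressed the storage cost with {\em space-efficient feature maps (SFMs)}, whose rows are only pairwise independent. Their Theorem~1 states that, with $O(d)$ words of memory,
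\[
\Pr[|\z(\x)'\z(\y)-k(\x,\y)|\ge\varepsilon]\le 2/(\varepsilon^2D).
\]
The multiplication cost is unchanged, and exponential concentration is lost. A union bound over all pairs of $N$ inputs then requires $D$ of order $N^2/\varepsilon^2$ instead of $(\log N)/\varepsilon^2$. Fastfood~\cite{LSS,MSW} is fast and concentrates well, but it relies on rotation invariance, which the Laplacian kernel lacks.

\begin{table}[t]
\caption{Summary of Fourier feature maps. $\tilde O$ hides polylogarithmic factors, including those in $1/\delta$.}
\label{tab:summary}
\centering
\begin{tabular}{r||c|c|c|c}
 & {\bf Kernels} & {\bf Stored words} & {\bf Time} & {\bf Probability of error $\ge\varepsilon$}\\
\hline
RFF~\cite{RR} & shift-invariant & $O(dD)$ & $O(dD)$ & $2\exp(-\varepsilon^2D/4)$\\
SFM~\cite{TYP} & product & $O(d)$ & $O(dD)$ & $2/(\varepsilon^2D)$\\
RFF with~\cite{Nisan,Indyk} & product & polylog & $\tilde O(dD)$ & $O(\exp(-\varepsilon^2D/4))+\delta$\\
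Fastfood~\cite{LSS,MSW} & radial & $O(d+D)$ & $O((d+D)\log d)$ & $4\exp(-\Omega(\varepsilon^2D/\log(d/\delta)))+\delta$\\
\hline\hline
LFM (this paper) & regular product & polylog & $\tilde O(d+D)$ & $3\exp(-\varepsilon^2D/4)+\delta$
\end{tabular}
\end{table}

\smallskip
{\em Contribution.} We present {\em layered feature maps (LFMs)} for the regular product kernels defined in Sec.~\ref{sec:regular}. They rest on three ideas: (i) each column is a shift of a table in which every range of magnitudes occurs with exactly its correct frequency, (ii) the position of an entry inside its range is an inner product in $\R^3$, so that multiplication reduces to a few convolutions, and (iii) rare ranges use independent shifts while frequent ranges use distinct shifts. Theorem~\ref{thm:main} gives the following properties together.
\begin{enumerate}
\item {\bf Concentration:} the bound $2/(\varepsilon^2D)$ becomes $3\exp(-\varepsilon^2D/4)+\delta$, for every pair $\x,\y\in\R^d$.
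\item {\bf Space:} the $O(d)$ stored words become $\polylog(dD/\delta)$.
\item {\bf Time:} the cost $O(dD)$ becomes $\tilde O(d+D)$. For constant $\delta$ it is $\tilde O(\nnz(\x)+D)$, where $\nnz$ counts nonzero coordinates.
\end{enumerate}
The first two properties alone can be obtained from standard pseudorandom generators. The new part is exponential concentration in near-linear time without rotation invariance. Theorem~\ref{thm:lower} shows that this needs some assumption on the kernel.

\section{Related Work}
Table~\ref{tab:summary} lists the closest results. {\em Fastfood} is due to Le, Sarl\'os and Smola~\cite{LSS}. Mahabadi, Silwal and Wagner~\cite{MSW} recently proved that it concentrates almost as well as independent sampling for every radial kernel, losing a factor $\log(d/\delta)$ in the exponent. Their proof uses Gaussian and spherical Brascamp--Lieb inequalities and does not cover Cauchy entries. For the Gaussian kernel, where both results apply, LFMs have the better exponent, while Fastfood is exactly unbiased and has far fewer logarithmic factors in its running time.

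{\em Circulant and Toeplitz matrices} can have non-Gaussian entries. They are used for random features by Mukuta, Ushiku and Harada~\cite{MUH} and for integration by Dick, Goda and Murata~\cite{DGM}. In the fast quasi-Monte Carlo method of Dick, Kuo, Le Gia and Schwab~\cite{DKLS}, the columns are shifts of one table of quantiles, as they are here. These works study variance or quadrature error. We know of no exponential tail bound for them that is uniform in $d$ and in the inputs. Exact stratification of columns goes back to Latin hypercube sampling~\cite{MBC}. Expanding a perturbation in polynomials to obtain a few fast transforms is familiar from nonuniform FFTs~\cite{RT}.

{\em Pseudorandom generators} were applied to Cauchy matrices by Indyk~\cite{Indyk}, using Nisan's generator~\cite{Nisan}. Gopalan, Kane and Meka~\cite{GKM} give shorter seeds for products of bounded functions, and we borrow their device of subsampling coordinates at geometric rates. Kaplan, Naor and Reingold~\cite{KNR} derandomize shuffles with such generators. These tools save memory but do not speed up multiplication.

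For the Laplacian kernel on a bounded domain, one can also first apply a nonlinear embedding of $L_1$ into squared Euclidean distance and then use a method for the Gaussian kernel; compare Cheng et al.~\cite{CJWW}. The result is not a Fourier feature map of the input, and this route is limited to infinitely divisible kernels.

\section{Regular Product Kernels}\label{sec:regular}
Let $\Delta$ be a symmetric distribution on $\R$, and let $\kappa(t)=\E_{q\sim\Delta}\cos(tq)$. As in~\cite{TYP}, we consider the {\em product kernel}
\[
k(\x,\y)=\prod_{j=1}^d\kappa(x_j-y_j).
\]
Let $Q:(0,1)\to[0,\infty)$ be a nonincreasing function such that $Q(u)$ has the law of $|q|$ when $u$ is uniform. For the Laplacian kernel, $Q(u)=\cot(\pi u/2)$. We call $k$ {\em regular} if the following hold for some constant $A\ge1$.
\begin{itemize}
\item[(R1)] $\kappa(t)\ge-1+1/A$ for all $t$.
\item[(R2)] For every $M=2^m\ge4$ one can compute, in time polynomial in $m$, a partition of $(0,1)$ into $L\le m^A$ intervals whose endpoints are multiples of $1/M$, with the following property. On the interior of each interval longer than $1/M$, and for every $\eta\in(0,1)$, $Q$ is within $\eta$ of a polynomial of degree at most $(m+\log(1/\eta))^A$.
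\end{itemize}
We call these intervals {\em layers}, and write $\theta_\ell$ for the length of layer $\ell$. The appendix verifies regularity for $\kappa(t)=\exp(-|t|^a)$ with $0<a\le2$, for $1/(1+t^2)$, for $\sin(t)/t$ and for the Mat\'ern functions. Bandwidths are handled by rescaling the input.

Like the analysis in~\cite{TYP}, we work with exact real numbers. Arithmetic, fractional parts, elementary functions, $Q$ and drawing a uniform real have unit cost. Logarithms are to base~2 unless written $\ln$. The letter $C$ denotes constants that depend only on $A$, and the exponents in $\polylog$ depend only on the kernel. We write $\ex(t)=\exp(\sqrt{-1}\,t)$, and $\|Z\|_p=(\E|Z|^p)^{1/p}$ for a random variable $Z$.

\section{Layered Feature Maps}
We construct a matrix $R$ with $M=2^m$ rows, indexed by the group $G=\mathbb F_2^m$, and $d$ columns. We then sample rows $i_1,\dots,i_{D/2}$ and set
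\begin{equation}\label{eq:z}
\z(\x)=\sqrt{2/D}\,\bigl(\cos(R\x)_{i_n},\ \sin(R\x)_{i_n}\bigr)_{n=1}^{D/2}.
\end{equation}
Fix $\vv=\x-\y$, and let $\avg_i$ denote the average over $i\in G$. The main task is to show that
\[
F=\avg_i\ex((R\vv)_i)
\]
is close to $k(\x,\y)$. Multiplication is fast if the columns of $R$ are shifts of one table, but the shifts face two conflicting demands.
\begin{itemize}
\item If two influential columns receive the same shift, the error can be constant. With independent shifts this happens with probability $1/M$, which may be far larger than $\delta$.
\item If all shifts are distinct, a value that occurs once in the table never occurs twice in a row. For heavy-tailed $\Delta$ and $d$ comparable to $M$, this can cause a constant bias.
\end{itemize}
The first effect is small for layers shorter than $M^{-1/2}$, and the second is small for the remaining layers. We therefore treat the two kinds of layers separately.

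\subsection{Blocks}
A {\em tag} is an element of $\{\pm1\}\times\mathbb S^2$, where $\mathbb S^2$ is the unit sphere in $\R^3$. A {\em block} is a random $M\times d$ matrix defined by a set of {\em active} layers. For an active layer $\ell$ with midpoint $u_\ell$, let $q_\ell(y)=Q(u_\ell+y\theta_\ell/2)$ for $y\in(-1,1)$. For an inactive layer let $q_\ell=0$. The block has three independent ingredients.
\begin{itemize}
\item A {\em table} with an entry $\tau_s=(\chi(s),\zeta_s)$ in each {\em slot} $s\in G$. The colouring $\chi$ is uniform among those that give each layer $\ell$ exactly $\theta_\ell M$ slots. The $\zeta_s$ are independent uniform tags, independent of $\chi$.
\item Independent uniform tags $\xi_1,\dots,\xi_d$.
\item Shifts $h_1,\dots,h_d\in G$. These are either {\em independent} and uniform, or {\em distinct}, meaning uniform among all injections.
\end{itemize}
Entry $(i,j)$ of the block is $W(\xi_j,\tau_{i+h_j})$, where
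\[
W\bigl((\sigma,\gamma),(\ell,(\sigma',\gamma'))\bigr)=\sigma\sigma'\,q_\ell(\langle\gamma,\gamma'\rangle).
\]

In the main case, $d\le D/\delta$, we take $M\ge4d$ and $J=\lceil\log d\rceil+2$. Call a layer {\em long} if $\theta_\ell\ge M^{-1/2}$ and {\em short} otherwise. Let $R_0$ be a block with the short layers active and independent shifts. Let $R_1,\dots,R_J$ be blocks with the long layers active and distinct shifts. Each column $j$ draws a {\em level}, equal to $b$ with probability $2^{-b}$ for $1\le b<J$ and equal to $J$ otherwise. All these choices are independent. With $P_b$ the coordinate projection onto the columns of level $b$, we set
\begin{equation}\label{eq:R}
R=R_0+\sum_{b=1}^JR_bP_b.
\end{equation}
In the easier case $d>D/\delta$, the matrix $R$ is a single block with all layers active and independent shifts.

\subsection{Hash functions for tags and permutations}
The matrix $R$ is a function of $O(\log(2d))$ independent {\em sources}. Each source is either an array of independent uniform reals or a uniform permutation of $G$. A list of tags uses three arrays, and a list of levels or independent shifts uses one. A colouring is a fixed colouring composed with a permutation, and distinct shifts are the first $d$ values of a permutation.

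We use Nisan's generator~\cite{Nisan} in the following form. Given $n,b,w$ and $\eta$, it produces $n$ strings of $b$ bits. Its seed length, and the time to compute any one string, are polynomial in $b+\log(nw/\eta)$. For any program with $w$ states that reads the strings once in order, the final state is within total variation distance $\eta$ of its law on uniform strings.

\begin{lem}\label{lem:hash}
Let $n\ge2$ and $\eta\in(0,1/2)$, and let $\varphi_1,\dots,\varphi_n$ range over measurable functions of modulus at most $1$.

(a) There is a random $u\in[0,1]^n$, described by two reals and $\polylog(n/\eta)$ bits, such that $\E\prod_j\varphi_j(u_j)$ is within $\eta$ of its value for independent uniform $u_j$. Each $u_j$ is uniform and is computable in $\polylog(n/\eta)$ time.

(b) There is a random permutation $\pi$ of $\{1,\dots,n\}$, described by $\polylog(n/\eta)$ bits, such that $\E\prod_j\varphi_j(\pi(j))$ is within $\eta$ of its value for uniform $\pi$. It can be listed in $n\polylog(n/\eta)$ time.
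\end{lem}
\begin{IEEEproof}
A program with $O(n^2/\eta^2)$ states can maintain a product of $n$ factors from the unit disc with total error $O(\eta)$, by rounding towards zero on a grid of mesh $\eta/n$. So the generator preserves expectations of such products up to $O(\eta)$.

(a) Let $K\ge n^2/\eta^2$ be a power of two, and let $y_r=(a_0+a_1r)\bmod1$ for $1\le r\le K$, with $a_0,a_1$ independent and uniform in $[0,1]$. This is the pairwise independent family of~\cite{TYP}. The average of $\varphi_j$ over the $y_r$ differs from $\int\varphi_j$ by at most $K^{-1/2}$ in expectation. Hence $u_j=y_{r_j}$ with independent uniform indices $r_j$ has error at most $\eta$. Taking the indices from the generator adds $O(\eta)$.

(b) Perform $T=\lceil\log(n^2/\eta)\rceil$ inverse riffle shuffles~\cite{AD}. In each round every position receives a bit, and the items are stably sorted by these bits. With uniform bits, the items end up sorted by independent uniform $T$-bit keys. The keys are distinct except with probability $\eta$, and conditioned on this the permutation is uniform.

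Now give each round its own generator seed. With all other rounds fixed, the test is a product of functions of the new positions in this round. Once the total number $Z$ of zero bits is specified, each new position is determined by the bit just read and the number of zeros so far. A program with an additional counter therefore computes the test multiplied by the indicator that there are $Z$ zeros. Summing over $Z$ and over the rounds bounds the error by $O(nT\eta)$.

Both parts follow by decreasing $\eta$.
\end{IEEEproof}

The LFM is the map~\eqref{eq:z} in which every source is generated independently by Lemma~\ref{lem:hash}, and $i_1,\dots,i_{D/2}$ come from one more independent copy of Nisan's generator. The proof below fixes $M$ and the error parameters.

\subsection{Concentration bounds}
\begin{thm}\label{thm:main}
Let $k$ be a regular product kernel on $\R^d$, let $D\ge2$ be even and let $\delta\in(0,1/2)$. The LFM has the following properties.

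(i) For all $\x,\y\in\R^d$ and all $\varepsilon>0$,
\[
\Pr[|\z(\x)'\z(\y)-k(\x,\y)|\ge\varepsilon]\le3\exp(-\varepsilon^2D/4)+\delta.
\]

(ii) It is described by $O(\log(2d))$ uniform reals and $\polylog(dD/\delta)$ uniform bits.

(iii) Given this description, the nonzero coordinates of $\x$ and $\eta\in(0,1)$, the vector $\z(\x)$ can be computed to within $\eta$ in every coordinate in time
\[
\bigl(\nnz(\x)+D+\min\{d,D/\delta\}\bigr)\cdot\polylog\frac{dD(1+\|\x\|_1)}{\delta\eta}.
\]
\end{thm}

We prove (i) and (ii) here and (iii) in Sec.~\ref{sec:scalable}. Lemmas~\ref{lem:flat}--\ref{lem:all} concern fully random sources. We use three known inequalities, in which $p\ge2$. Their complex versions follow by separating real and imaginary parts.
\begin{itemize}
\item[(T1)] \cite[Theorem 3.5]{Pinelis} If $Z_s$ are independent mean-zero vectors in a Hilbert space and $\|Z_s\|\le b_s$, then $\Pr[\|\sum_sZ_s\|\ge r]\le2\exp(-r^2/(2\sum_sb_s^2))$.
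\item[(T2)] \cite{Hitczenko} Martingale differences $Y_j$ for a filtration $(\mathcal F_j)$ satisfy
\[
\Bigl\|\sum_jY_j\Bigr\|_p\le Cp\Bigl(\Bigl\|\bigl(\sum_j\E[|Y_j|^2\mid\mathcal F_{j-1}]\bigr)^{1/2}\Bigr\|_p+\bigl\|\max_j|Y_j|\bigr\|_p\Bigr).
\]
\item[(T3)] \cite[Theorem 2]{BBLM} Let $X$ be a function of independent variables, and let $X^{(s)}$ be its value after variable $s$ is replaced by an independent copy. Then $\|X-\E X\|_p\le C\sqrt p\,\|(\sum_s|X-X^{(s)}|^2)^{1/2}\|_p$.
\end{itemize}

Consider a single block, and let $f_j^\xi(\tau)=\ex(v_jW(\xi,\tau))$. By Archimedes' theorem, $\langle\gamma,\gamma'\rangle$ is uniform on $[-1,1]$ when one of the vectors is fixed and the other is uniform. Averaging over {\em either} tag therefore gives the same real number:
\begin{equation}\label{eq:arch}
\E_\xi f_j^\xi(\ell,\zeta)=\E_\zeta f_j^\xi(\ell,\zeta)=\frac12\int_{-1}^1\cos(v_jq_\ell(y))\,dy=:\kappa_{j\ell}.
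\end{equation}
Define
\[
\mu_{j\ell}=1-\kappa_{j\ell}\ge0,\qquad \kappa_j=\sum_\ell\theta_\ell\kappa_{j\ell},\qquad\lambda_j=1-\kappa_j=\sum_\ell\theta_\ell\mu_{j\ell},\qquad g_j^\xi=f_j^\xi-\kappa_j.
\]
We omit the superscript when $\xi=\xi_j$. Inactive layers have $\mu_{j\ell}=0$. So $\kappa_j\ge\kappa(v_j)$, with equality if all layers are active, and (R1) gives
\begin{equation}\label{eq:R1}
\lambda_j\le2A(1-|\kappa_j|).
\end{equation}
A {\em weight} is a complex function on $G$ of modulus at most $1$. For a fixed weight $c$, put
\[
B_j(i)=c(i)\prod_{n<j}f_n(\tau_{i+h_n}),\qquad F_c=\avg_iB_{d+1}(i),\qquad\Err_c=F_c-\bigl(\avg_ic(i)\bigr)\prod_j\kappa_j.
\]

\begin{lem}\label{lem:flat}
There is a function $\Gamma$ of the table, with $\|\Gamma\|_p\le C(p+\log(dM))$ for all $p\ge1$, such that for every $j$ and every weight $B$,
\[
\E_{h,\xi}\bigl|\avg_iB(i)g_j^\xi(\tau_{i+h})\bigr|^2\le\Gamma\lambda_j/M.
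\]
Here $h\in G$ and the tag $\xi$ are independent and uniform.
\end{lem}
\begin{IEEEproof}
Regard $\xi\mapsto g_j^\xi(\tau_s)$ as a vector $g_{js}$ in the Hilbert space $L^2(\xi)$. By~\eqref{eq:arch}, every table satisfies
\[
\sum_s\|g_{js}\|^2=M(1-\kappa_j^2)\le2M\lambda_j.
\]
We may thus ignore columns with $\lambda_j=0$. For a character $\omega:G\to\{\pm1\}$, let $\hat g_j(\omega)=\avg_s\omega(s)g_{js}$. By Parseval's identity, the left side of the claim is $\sum_\omega|\hat B(\omega)|^2\|\hat g_j(\omega)\|^2\le\max_\omega\|\hat g_j(\omega)\|^2$. So we take $\Gamma=\max_{j,\omega}M\|\hat g_j(\omega)\|^2/\lambda_j$.

For nontrivial $\omega$, match each slot $s$ with $\omega(s)=1$ to a slot $s'$ with $\omega(s')=-1$. The law of the table is invariant under independent swaps within the pairs. Hence $M\hat g_j(\omega)$ is distributed as $\sum\pm(g_{js}-g_{js'})$ with independent random signs, and the squared norms of these terms sum to at most $4M\lambda_j$.

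For trivial $\omega$, the exact colour counts give $M\hat g_j(\omega)=\sum_s(f_j^\xi(\tau_s)-\kappa_{j\chi(s)})$. Given $\chi$, the terms are independent and have mean zero, by~\eqref{eq:arch}. Their squared norms are $1-\kappa_{j\chi(s)}^2$, which sum to at most $2M\lambda_j$.

In both cases (T1) applies, and a union bound gives $\Pr[\Gamma\ge t]\le2dMe^{-t/8}$. This implies the moment bound.
\end{IEEEproof}

\begin{lem}\label{lem:indep}
Suppose that the shifts are independent and the active layers have total length $\theta$. Then $\|\Err_c\|_2^2\le C\log(dM)/M$. For $p\ge\log(dM)$, we also have $\|\Err_c\|_p\le Cp(\sqrt{p/M}+\theta)$.
\end{lem}
\begin{IEEEproof}
Let $X_j=\avg_iB_j(i)g_j(\tau_{i+h_j})$ and $w_j=\prod_{n>j}\kappa_n$. Telescoping gives $\Err_c=\sum_jw_jX_j$. Reveal the table first, and then the pairs $(h_j,\xi_j)$ in order. By~\eqref{eq:arch} and the exact colour counts, the $X_j$ are martingale differences. By Lemma~\ref{lem:flat} and~\eqref{eq:R1}, the conditional second moments of the $w_jX_j$ sum to at most
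\[
\frac{2A\Gamma}M\sum_j(1-|\kappa_j|)|w_j|\le\frac{2A\Gamma}M,
\]
because the last sum telescopes. This proves the first bound. The second follows from (T2), since $|X_j|\le\avg_s|f_j(\tau_s)-1|+\lambda_j\le4\theta$.
\end{IEEEproof}

For long layers the martingale differences have no useful worst-case bound. The next lemma, which is the core of the proof, controls them through the randomness of the table.

\begin{lem}\label{lem:distinct}
Suppose that $M\ge4d$, the shifts are distinct and all active layers are long. Let $\Lambda=\sum_j\lambda_j$. If $p\ge\max\{\log(dM),L\log(M+1)\}$ and $\Lambda_0\ge\max\{\Lambda,p\}$, then $\|\Err_c\|_p\le C\Lambda_0^3/\sqrt M$.
\end{lem}
\begin{IEEEproof}
Relabel the columns so that $\lambda_1\ge\dots\ge\lambda_d$. Then, for all $j$ and $\ell$,
\begin{equation}\label{eq:two}
j\lambda_j\le\Lambda\qquad\text{and}\qquad0\le\mu_{j\ell}\le\lambda_j\sqrt M.
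\end{equation}
Let $\mathcal F_j$ be generated by the table and the pairs $(h_n,\xi_n)$ with $n\le j$.

{\em Step 1: the mean.} Given the table, the colours $\ell_n=\chi(i+h_n)$ in any row $i$ are drawn without replacement from an urn with $\theta_\ell M$ balls of each colour $\ell$. By~\eqref{eq:arch}, $\E[F_c\mid\mathcal F_0]=(\avg_ic(i))\,\E\prod_n\kappa_{n\ell_n}$.

Let $e_j(\ell)=\kappa_{j\ell}-\kappa_j=\lambda_j-\mu_{j\ell}$. It sums to zero over the urn, and its mean absolute value is at most $2\lambda_j$. For $I\subseteq\{1,\dots,j-1\}$ put $\Pi_I=\prod_{n\in I}\kappa_{n\ell_n}$, and let $T_j=\max_I|\E\,\Pi_Ie_j(\ell_j)|$. Conditioning on the draws in $I$ gives
\[
\E\,\Pi_Ie_j(\ell_j)=-\frac1{M-|I|}\sum_{n\in I}\Bigl(\E\,\Pi_{I\setminus\{n\}}e_j(\ell_n)-\E\,\Pi_{I\setminus\{n\}}\mu_{n\ell_n}e_j(\ell_n)\Bigr).
\]
By exchangeability, the first expectation on the right has modulus at most $T_j$. By~\eqref{eq:two}, the second has modulus at most $2\lambda_j\lambda_n\sqrt M$. As $|I|\le M/4$, we get $T_j\le T_j/3+\frac83\Lambda\lambda_j/\sqrt M$, so $T_j\le4\Lambda\lambda_j/\sqrt M$. Replacing the factors $\kappa_{j\ell_j}$ by $\kappa_j$ one at a time yields
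\begin{equation}\label{eq:bias}
|\E[\Err_c\mid\mathcal F_0]|\le\sum_jT_j\le4\Lambda^2/\sqrt M.
\end{equation}

{\em Step 2: the martingale.} Let $Y_j=\E[F_c\mid\mathcal F_j]-\E[F_c\mid\mathcal F_{j-1}]$. Let $\Psi_j(i)$ and $\Psi_j^+(i)$ be the conditional expectations of $\prod_{n>j}\kappa_{n\chi(i+h_n)}$ given $\mathcal F_{j-1}$ and $\mathcal F_j$, respectively. Thus
\[
\E[F_c\mid\mathcal F_j]=\avg_iB_j(i)f_j(\tau_{i+h_j})\Psi_j^+(i).
\]
We claim that $\avg_i|\Psi_j^+(i)-\Psi_j(i)|\le4\Lambda/M$. Draw a uniform injection $(h_j',\dots,h_d')$ into $G\setminus\{h_1,\dots,h_{j-1}\}$, and exchange the values $h_j$ and $h_j'$. This couples the two conditional laws of the later shifts. A column $n>j$ moves only if $h_n'=h_j$, which has probability at most $2/M$. The product in row $i$ then changes by at most $\mu_{n\chi(i+h_j)}+\mu_{n\chi(i+h_j')}$, whose average over $i$ is $2\lambda_n$. Summing over $n$ proves the claim.

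Now put
\[
X_j=\avg_iB_j(i)\Psi_j(i)g_j(\tau_{i+h_j}).
\]
Since $\kappa_j\avg_iB_j(i)\Psi_j(i)$ is $\mathcal F_{j-1}$-measurable, the claim implies
\begin{equation}\label{eq:YX}
\bigl|Y_j-(X_j-\E[X_j\mid\mathcal F_{j-1}])\bigr|\le8\Lambda/M.
\end{equation}
Given $\mathcal F_{j-1}$, the function $B_j\Psi_j$ is a fixed weight, and $h_j$ is uniform on at least half of $G$. So Lemma~\ref{lem:flat} gives $\E[|X_j|^2\mid\mathcal F_{j-1}]\le2\Gamma\lambda_j/M$. Using $d\le M$, we obtain
\begin{equation}\label{eq:var}
\sum_j\E[|Y_j|^2\mid\mathcal F_{j-1}]\le C(\Gamma\Lambda+\Lambda^2)/M.
\end{equation}

{\em Step 3: the increments.} We show that
\begin{equation}\label{eq:inc}
\|X_j\|_p\le C\Lambda_0^2/\sqrt M.
\end{equation}
Fix $(h_n,\xi_n)$ for all $n\le j$, so that $X_j$ is a function of the table. We first extend this function to tables with arbitrary colour counts.

We have $\Psi_j(i)=\Phi(\chi(i+h_1),\dots,\chi(i+h_{j-1}))$, where $\Phi$ is the expectation of $\prod_{n>j}\kappa_{n\ell_n}$ for draws from the urn with the listed balls removed. The remaining urn has at least $M/2$ balls. By~\eqref{eq:two}, recolouring one of them changes the expectation by at most
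\[
\sum_n\frac2M\lambda_n\sqrt M=\frac{2\Lambda}{\sqrt M}=:\rho.
\]
Two feasible lists at Hamming distance $r$ leave urns that differ by at most $r$ recolourings. So $\Phi$ is $\rho$-Lipschitz on feasible lists. Extend it to any list $a$ by $\min_{a'}(\Phi(a')+\rho\,{\rm Ham}(a,a'))$, with $a'$ feasible, and truncate to $[-1,1]$. The extension is again $\rho$-Lipschitz.

Consider the law under which the $\tau_s$ are independent, each with a uniform tag and with colour $\ell$ chosen with probability $\theta_\ell$. Conditioning on the counts being $(\theta_\ell M)_\ell$ recovers the true law. This count vector is the most likely of at most $(M+1)^L$ possibilities. Conditioning therefore increases $p$-norms by a factor of at most $(M+1)^{L/p}\le2$. So it suffices to prove~\eqref{eq:inc} for independent slots, which we assume for the rest of this step.

By~\eqref{eq:arch}, $g_j(\tau_s)$ has mean zero and second moment at most $2\lambda_j$. Because the shifts are distinct, $g_j(\tau_{i+h_j})$ is independent of $B_j(i)\Psi_j(i)$. Hence $\E X_j=0$. Replacing $\tau_s$ by an independent copy $\tau_s'$ affects only the distinct rows $s+h_1,\dots,s+h_j$, and
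\[
M|X_j-X_j^{(s)}|\le2+\sum_{n<j}|g_j(\tau_{s+h_n+h_j})|\,b_{ns},\qquad b_{ns}=|f_n(\tau_s)-f_n(\tau_s')|+\rho.
\]
By the Cauchy--Schwarz inequality, $M^2\sum_s|X_j-X_j^{(s)}|^2\le8M+2UV$, where
\[
U=\max_s\sum_{n<j}|g_j(\tau_{s+h_n+h_j})|^2,\qquad V=\sum_{n<j}\sum_sb_{ns}^2.
\]
By the Chernoff bound, a sum $S$ of independent variables in $[0,4]$ satisfies $\|S\|_p\le C(\E S+p)$. Each sum in $U$ has mean at most $2j\lambda_j\le2\Lambda$; this is where the order of the columns matters. As $M^{1/p}\le2$, we get $\|U\|_p\le C\Lambda_0$. Since $\E|f_n(\tau_s)-f_n(\tau_s')|^2\le4\lambda_n$, we also get
\[
\|V\|_p\le C\sum_{n<j}(M\lambda_n+p+M\rho^2)\le CM\Lambda_0^2.
\]
Finally $\|\sqrt{UV}\|_p\le(\|U\|_p\|V\|_p)^{1/2}$, so (T3) gives $\|X_j\|_p\le C\sqrt p\,\Lambda_0^{3/2}/\sqrt M$. This proves~\eqref{eq:inc}.

{\em Step 4: conclusion.} By~\eqref{eq:YX}, \eqref{eq:inc} and $d^{1/p}\le2$, we have $\|\max_j|Y_j|\|_p\le C\Lambda_0^2/\sqrt M$. Insert this and~\eqref{eq:var} into (T2), use $\|\Gamma\|_p\le Cp$, and add~\eqref{eq:bias}.
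\end{IEEEproof}

The levels in~\eqref{eq:R} remove the dependence on $\Lambda$.

\begin{lem}\label{lem:all}
For the matrix~\eqref{eq:R} and $p\ge\max\{\log(dM),L\log(M+1)\}$, we have $\|F-k(\x,\y)\|_p\le Cp^7/\sqrt M$.
\end{lem}
\begin{IEEEproof}
Let $\lambda_j$ and $\lambda_j^0$ be the values for the vector $\vv$ when the long and the short layers, respectively, are active. Then $1-\kappa(v_j)=\lambda_j+\lambda_j^0$. The short layers have total length at most $L/\sqrt M\le p/\sqrt M$, so $\lambda_j^0\le2p/\sqrt M$. Let $\Lambda=\sum_j\lambda_j\le2d$, let $\Lambda^{(b)}$ be the part of this sum at level $b$, and put $H=16Ap^2$.

Suppose first that $\Lambda\le2H$, and fix the levels. We remove the blocks $R_J,\dots,R_1,R_0$ one at a time. When block $b$ is removed, we condition on the remaining blocks, whose contributions form the weight $c$. Lemma~\ref{lem:distinct} applies to $R_b$ and $P_b\vv$ with $\Lambda_0=2H$, and Lemma~\ref{lem:indep} applies to $R_0$. As $J\le Cp$, the triangle inequality gives
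\[
\Bigl\|F-\prod_j(1-\lambda_j)(1-\lambda_j^0)\Bigr\|_p\le Cp^7/\sqrt M.
\]
The $j$th factor equals $\kappa(v_j)+\lambda_j\lambda_j^0$ and has modulus at most $1$. So the product differs from $k(\x,\y)$ by at most $\sum_j\lambda_j\lambda_j^0\le Cp^3/\sqrt M$.

Suppose next that $\Lambda>2H$. By (R1), $|k(\x,\y)|\le\exp(-\Lambda/(2A))\le1/M$. Choose $b$ with $H<2^{-b}\Lambda\le2H$, so that $1\le b<J$. By the Chernoff bound, $\Lambda^{(b)}\in[H/2,4H]$ except with probability $2e^{-H/16}\le2e^{-p^2}$. Since $|F|\le1$, the exceptional event contributes at most $2/M$ to $\|F\|_p$. Outside that event, condition on the levels and on all blocks other than $R_b$, and apply Lemma~\ref{lem:distinct} with $\Lambda_0=4H$. By~\eqref{eq:R1}, the product of the $\kappa_j$ for this block has modulus at most $\exp(-H/(4A))\le1/M$. Hence $\|F\|_p\le Cp^6/\sqrt M$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}(i) and (ii)]
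Let $t=\ln(6/\delta)$ and $\alpha=1/(10\sqrt{tD})$.

{\em Hashed sources.} For even $p$, expand $|F-k(\x,\y)|^p$ as a linear combination of terms $\ex(\sum_in_i(R\vv)_i)$ with integers $n_i$. The absolute values of the coefficients sum to at most $2^p$. Fix all sources but one. If that source determines column tags, shifts or levels, then $\sum_in_i(R\vv)_i$ is a sum over columns, and each summand depends only on that column's value of the source. If it determines a colouring or the tags of a table, the same holds with slots in place of columns. Each term is therefore a product test as in Lemma~\ref{lem:hash}.

Use that lemma with error $(2M)^{-p}$ divided by the number of sources, and replace the sources one at a time. This increases $\|F-k(\x,\y)\|_p$ by at most $1/M$. So Lemma~\ref{lem:all} for this $p$, or the first bound of Lemma~\ref{lem:indep} when $p=2$, still holds with a larger constant.

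{\em Choice of $M$.} If $d\le D/\delta$, let $p=2\lceil(m+1)^{A+1}+\log(4/\delta)\rceil$, and take the least $M=2^m\ge4d$ with $2Cp^7/\sqrt M\le\alpha$. If $d>D/\delta$, let $p=2$, and take the least $M=2^m\ge4$ with $C\log(dM)/M\le\alpha^2\delta/4$. In both cases Markov's inequality gives
\begin{equation}\label{eq:F}
\Pr[|F-k(\x,\y)|>\alpha]\le\delta/4,
\end{equation}
and
\begin{equation}\label{eq:M}
M\le(D+\min\{d,D/\delta\})\polylog(dD/\delta).
\end{equation}

{\em Sampling rows.} Fix $R$. The product $\z(\x)'\z(\y)$ is the average of $\cos(R\vv)_i$ over the sampled rows, and ${\rm Re}\,F$ is the average over all rows. Round each cosine towards zero to a multiple of $\alpha$. Both averages move by at most $\alpha$, and a program with $O(D/\alpha)$ states computes the rounded sample sum from $i_1,\dots,i_{D/2}$. Use Nisan's generator with error $\delta/4$ for these indices. Hoeffding's inequality and~\eqref{eq:F} give
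\[
\Pr[|\z(\x)'\z(\y)-k(\x,\y)|\ge\varepsilon]\le2\exp\bigl(-(\varepsilon-3\alpha)_+^2D/4\bigr)+\delta/2.
\]
For $\varepsilon\le\varepsilon_0:=2\sqrt{t/D}$, we have $(\varepsilon-3\alpha)_+^2D/4\ge\varepsilon^2D/4-0.3$. The right side is then at most $3\exp(-\varepsilon^2D/4)+\delta/2$. This expression equals $\delta$ at $\varepsilon_0$, which settles all larger $\varepsilon$ and proves (i).

There are $O(\log(2d))$ sources. For every generator used, the logarithms of its length and inverse error are $\polylog(dD/\delta)$. This proves (ii).
\end{IEEEproof}

\section{Scalable Evaluation and Alignment Kernels}\label{sec:scalable}
\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}(iii)]
By Lemma~\ref{lem:hash}, listing all tables and permutations takes $\tilde O(M)$ time. The tags, shifts and level of each nonzero coordinate then take $\tilde O(1)$ time. It remains to multiply one block by a vector $\x$, with error at most $\eta'=\eta/(J+1)$ per coordinate.

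A layer of length $1/M$ occupies one slot, so it contributes one entry to each column. We add these contributions directly, in $O(L\cdot\nnz(\x))$ time.

For every other active layer, replace $q_\ell$ by its interpolant of degree $r$ at the Chebyshev nodes. Its error is $O(\log r)$ times that of the best polynomial of degree $r$. By (R2), some $r=\polylog(M(1+\|\x\|_1)/\eta')$ makes the error at most $\eta'/(1+\|\x\|_1)$. Expanding the powers of $\langle\gamma,\gamma'\rangle$ into monomials writes the resulting approximation of $W((\sigma,\gamma),\tau_s)$ as
\[
\sum_{\nu\in\mathbb Z_{\ge0}^3,\ |\nu|\le r}\sigma\gamma^\nu\,T_\nu(s).
\]
Here $T_\nu(s)$ depends only on $\tau_s$, and it is zero on inactive slots and on the slots already handled. With $\xi_j=(\sigma_j,\gamma_j)$, the remaining part of row $i$ of the product is approximated by
\[
\sum_\nu\sum_{h\in G}y_\nu(h)T_\nu(i+h),\qquad y_\nu(h)=\sum_{j:\,h_j=h}\sigma_j\gamma_j^\nu x_j.
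\]
For each of the $O(r^3)$ indices $\nu$, the inner sum is a convolution on $G$, which takes three Walsh--Hadamard transforms. The total time is $\tilde O(\nnz(\x)+M)$, and~\eqref{eq:M} completes the proof.
\end{IEEEproof}

This algorithm uses $\tilde O(M)$ words of temporary workspace. When workspace matters more than speed, each entry of $R$ can be recomputed in polylogarithmic space, because one item can be followed through a shuffle by counting bits.

In the application of~\cite{TYP}, ESP maps strings $S_1,\dots,S_N$ to characteristic vectors $V(S_n)\in\mathbb Z^d$, and the kernel to be approximated is $\exp(-\|V(S_n)-V(S_{n'})\|_1/\beta)$. Apply Theorem~\ref{thm:main} to the vectors $V(S_n)/\beta$, with failure parameter $\delta/(2N^2)$ and
\[
D=2\lceil2\varepsilon^{-2}\ln(6N^2/\delta)\rceil.
\]
With probability at least $1-\delta$, all $N^2$ kernel values are then approximated to within $\varepsilon$. The map occupies $\polylog(dN/(\varepsilon\delta))$ words and takes $\tilde O(d+\varepsilon^{-2})$ time per characteristic vector.

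\section{Feature Maps without Regularity}
SFMs and LFMs use the distribution $\Delta$ by evaluating its quantile function. If nothing is known about that function, the cost of independent sampling cannot be improved.

\begin{thm}\label{thm:lower}
Let $d\ge2$, $0<\varepsilon\le1/20$ and $0<\delta\le1/16$. Suppose that an algorithm accesses the kernel only by evaluating $Q$, and estimates $k(\x,\y)$ to within $\varepsilon$ with probability at least $1-\delta$, for all $\x,\y$ and all product kernels with $\kappa\ge0$. Then it makes $\Omega(d\varepsilon^{-2}\log(1/\delta))$ evaluations in the worst case, preprocessing included.
\end{thm}
\begin{IEEEproof}
Let $Q=0$ on $(1/2,1)$, which ensures $\kappa\ge0$. Divide $(0,1/2]$ into $K$ equal cells, and let $Q=2(K-n)+b_n$ on cell $n$, where $b_n\in\{0,1\}$. For $\x-\y=(\pi,\dots,\pi)$ we have $k(\x,\y)=(1-\bar b)^d$, where $\bar b$ is the mean of the bits.

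Draw the bits independently, with mean either $a_0=1/(2d)$ or $a_1=(1+20\varepsilon)/(2d)$. Since $a_1\le1/d$,
\[
(1-a_0)^d-(1-a_1)^d\ge(a_1-a_0)d/e>3\varepsilon.
\]
For large $K$, the algorithm therefore distinguishes the two cases with error probability at most $2\delta$ in each. An evaluation reveals at most one new bit, which contributes Kullback--Leibler divergence at most $(a_1-a_0)^2/(a_1(1-a_1))\le400\varepsilon^2/d$. By the Bretagnolle--Huber inequality~\cite{Tsybakov}, the two error probabilities of any test sum to at least $\frac12e^{-{\rm KL}}$. With $T$ evaluations this gives $4\delta\ge\frac12\exp(-400T\varepsilon^2/d)$, and the claim follows.
\end{IEEEproof}

\section{Conclusion}
For regular product kernels, including the Laplacian kernel that motivated it, the theorem of Tabei, Yamanishi and Pagh can be improved in three respects at once:
\begin{enumerate}
\item {\bf Concentration:} the tail has the exponent of independent sampling (Theorem~\ref{thm:main}(i)).
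\item {\bf Space:} the description of the map is polylogarithmic (Theorem~\ref{thm:main}(ii)).
\item {\bf Time:} evaluation is nearly linear in the input and output dimensions (Theorem~\ref{thm:main}(iii)).
\end{enumerate}
The result is asymptotic. The powers of the logarithms are large, and we report no experiments. Unlike SFMs, LFMs are not exactly unbiased. For very sparse inputs and very small $\delta$, direct multiplication in $\tilde O(\nnz(\x)D)$ time can still be faster. We leave open whether $\tilde O(\nnz(\x)+D)$ time is possible with polylogarithmic dependence on $1/\delta$.

\appendix[Examples of regular kernels]
All kernels listed in Sec.~\ref{sec:regular} have $\kappa\ge-1/2$, so (R1) holds.

{\em A criterion for (R2).} Write $\bar u=\min\{u,1-u\}$. Suppose that, for some $c>0$ and every $u\in(0,1)$, $Q$ extends holomorphically to the disc of radius $c\bar u$ about $u$, and is bounded there by a fixed polynomial in $1/\bar u$. Cut $(0,1)$ at the points $2^{-n}$ and $1-2^{-n}$ for $1\le n\le m$. This gives $2m$ intervals, and the two outer ones have length $1/M$. After any other interval is rescaled to $[-1,1]$, $Q$ is holomorphic and bounded by $M^{O(1)}$ in a fixed ellipse with foci $\pm1$. By Bernstein's theorem~\cite[Theorem 8.2]{Trefethen}, the error of the best approximation of degree $r$ is at most $M^{O(1)}2^{-\Omega(r)}$. So (R2) holds.

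{\em Explicit quantiles.} For $\kappa(t)=e^{-|t|}$, $1/(1+t^2)$ and $\sin(t)/t$, we have $Q(u)=\cot(\pi u/2)$, $\ln(1/u)$ and $1-u$, respectively. Each satisfies the criterion.

{\em Quantiles from densities.} Let $T(t)=\Pr[|q|>t]$ and $\phi=-T'$. Suppose that $\phi$ is holomorphic on the disc of radius $\varrho(t)$ about each $t>0$, with $|\phi(w)-\phi(t)|\le\phi(t)/2$ there. Then $T$ is injective on this disc, and by Rouch\'e's theorem its image contains the disc of radius $\varrho(t)\phi(t)/2$ about $u=T(t)$. The inverse extends $Q$ and is bounded by $t+\varrho(t)$. In the examples below this bound is polynomial in $1/u$. So it suffices that $\varrho(t)\phi(t)=\Omega(\bar u)$.

For the Gaussian kernel, take $\varrho(t)=c/(1+t)$ with small $c$, and use $T(t)=O(\phi(t)/(1+t))$. For a Mat\'ern kernel of order $\nu>0$, the rescaled density is proportional to $(1+t^2)^{-\nu-1/2}$, and $\varrho(t)=c(1+t)$ works.

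For $\kappa(t)=\exp(-|t|^a)$ with $0<a<2$, rotating the contours in the Fourier inversion formula gives
\[
\pi\phi(w)=\int_0^{\infty\cdot\ex(\pi/8)}\ex(ws)e^{-s^a}\,ds+\int_0^{\infty\cdot\ex(-\pi/8)}\ex(-ws)e^{-s^a}\,ds.
\]
This extends $\phi$ holomorphically to the sector $|\arg w|<\pi/8$. Uniformly for $|\arg w|\le\pi/16$, dominated convergence gives $\phi(w)\to\phi(0)>0$ as $w\to0$, and Watson's lemma gives $\phi(w)\sim c_aw^{-1-a}$ with $c_a>0$ as $w\to\infty$. Symmetric stable densities are positive, so compactness handles the intermediate range. Hence $\varrho(t)=ct$ works for small $c$.

\end{document}
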